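# On the Bernstein-von Mises Theorem for the Finite Difference Inverse Medium Problem without Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu gave a Bernstein-von Mises theorem for recovering a potential on the unit square from the finite difference solution, observed at $d$ grid points with noise level $n^{-1/2}$. He assumed positive source and boundary data, and $n\gg d^6\log^2d$. We determine how far the theorem extends when the solution changes sign. We keep Lu's product priors and take $C^2$ data whose boundary values have only simple zeros, none at a corner. For almost every admissible $C^2$ potential with a sign-changing solution, with respect to any nondegenerate Gaussian measure, the theorem holds along a given sequence of meshes if and only if $\sum d^2/\sqrt n<\infty$. If the series diverges, then along a subsequence the posterior is neither consistent nor close in total variation to any normal distribution. Along all meshes, $n=d^5\log^{2+a}d$ therefore suffices for every $a>0$, while $n=d^5\log^2d$ does not. For any prescribed noise levels, however small, the theorem fails for a Baire generic potential with a sign-changing solution.

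## 1. Introduction

### 1.1. Background and Aim

A Bernstein-von Mises (BvM) theorem says that a posterior distribution is close in total variation to a normal distribution whose covariance is the inverse Fisher information. If the number $d$ of unknowns grows as the noise level $n^{-1/2}$ decreases, such a theorem needs a growth condition. Lu [16] gave one for nonlinear inverse problems whose forward map has a Lipschitz inverse on the whole parameter set. His application is the recovery of $q$ from interior values of the solution of
$$
-\Delta u+qu=f\ \text{ in }\Omega=(0,1)^2,\qquad u=g\ \text{ on }\partial\Omega, \tag{1.1}
$$
discretised by the five-point scheme. For strictly positive $f$ and $g$, Theorem 4.4 of [16] states that the total variation error is $\mathcal O_p(n^{-1/2}d^3\log d)$. (The general theorem of that paper, applied directly, gives $d^{7/2}$ in place of $d^3$.)

Positivity keeps $u$ away from zero, so that the formula $q=(f+\Delta u)/u$ is stable. In the continuum, a curve of zeros of $u$ does not harm uniqueness, since a continuous $q$ is determined by its values off the curve. On a grid, the information about the value of $q$ at a point depends on how close that point comes to the curve. This distance varies erratically with the mesh.

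Our aim is to decide whether positivity can be removed from Lu's theorem, and to find the exact growth condition when it is removed. The answer is a zero-one law of the kind found in metric Diophantine approximation.

### 1.2. Relevant Literature and Contribution

BvM theorems in growing dimension go back to Ghosal [6], and the critical dimension was studied by Panov and Spokoiny [20]. Helin and Kretschmann [8] bounded the error of the Laplace approximation in nonlinear inverse problems. The strongest general bounds are those of Kasprzak, Giordano and Broderick [9], Katsevich [10], and Katsevich and Spokoiny [12], with lower bounds in [11]. They are of the form $d/\sqrt n$, or an analogue with an effective dimension, times a coefficient that depends on the model through the inverse Hessian. For (1.1) with a sign-changing solution, the size of that inverse is the main unknown.

For (1.1) itself, Nickl [18] proved a BvM theorem in a weak topology, and Nickl and Wang [19] proved a log-concave approximation of the posterior. Koers, Szabó and van der Vaart [15] based their inference on the explicit inversion formula. These works use positive boundary data. The role of non-vanishing conditions in problems with interior data is surveyed in [1]. Alessandrini [2] proved Hölder stability for a related continuum problem from one sign-changing solution. We know of no earlier BvM theorem for (1.1) in the sign-changing case.

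We prove the following for Lu's discrete model and product priors, under Assumptions 2.1 and 2.2 below. The truth is a $C^2$ function lying strictly between the bounds of the prior. "In measure" and "almost every" refer to any nondegenerate Gaussian measure on $C^2(\overline\Omega)$.

| Solution $u$ | Sense in which the truth is taken | The BvM theorem |
|---|---|---|
| no zero in $\overline\Omega$ | every truth | holds if $n/d^3\to\infty$ |
| changes sign | in measure | holds if and only if $n/d^4\to\infty$ |
| changes sign | almost every truth | holds if and only if $\sum d^2/\sqrt n<\infty$ |
| changes sign | Baire generic truth | fails, whatever noise levels are prescribed |

The proof has two parts. The first is a bound on the total variation error that uses only the Fisher information at the truth, with no stability assumption. We need this because in the sign-changing case the Jacobian of the forward map is singular somewhere in the parameter set, on every fine mesh. The second is a zero-one law for the small values of the finite difference solution.

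The second part borrows from number theory. A series criterion of this type is due to Khintchine [13]. Counting primitive points in order to avoid a monotonicity assumption is an idea familiar from Gallagher's theorem [5]. The combination of a local second moment bound with the density theorem is also standard there. Rational points near fixed curves are studied in [3], and lattice points near random curves in [17]. Those results do not apply here, because the discrete nodal curve depends on the mesh, and the available bound on its displacement is much larger than the distances that matter.

### 1.3. Structure

Section 2 describes the model and states the results. Section 3 analyses the posterior on a fixed mesh. Section 4 studies the small values of the discrete solution and proves the main result.

### 1.4. Notations

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the unnormalised $\ell^2$, $\ell^1$ and $\ell^\infty$ norms, $e_i$ for the coordinate vectors, and $y\circ y'$ for the entrywise product. The area of a planar set $E$ is $|E|$. We put $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$. The densities of $\mathcal N(0,I_d)$ and $\mathcal N(0,2I_d)$ are $\gamma_1$ and $\gamma_2$. Positive constants $c,C$ may change from line to line, and never depend on the mesh or on $n$.

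## 2. Set-up

Fix $0\le q_{\min}<q_{\max}$. For $N\ge3$ let
$$
h=1/N,\qquad \Omega_N=\Omega\cap h\mathbb Z^2,\qquad d=(N-1)^2,\qquad \mathcal F=[q_{\min},q_{\max}]^d.
$$
Vectors in $\mathbb R^d$ are indexed by $\Omega_N$. Writing $j\sim i$ for neighbours in $h\mathbb Z^2$, define
$$
(Ly)_i=N^2\Big(4y_i-\sum_{j\sim i,\ j\in\Omega_N}y_j\Big),\qquad b_i=f(i)+N^2\sum_{j\sim i,\ j\in\partial\Omega}g(j).
$$
As in [16, Section 4], the forward map and the data are
$$
G(\mathbf q)=M_{\mathbf q}^{-1}b,\quad M_{\mathbf q}=L+\operatorname{diag}(\mathbf q),\qquad Y=G(\mathbf q_0)+\varepsilon\eta,
$$
where $\varepsilon=n^{-1/2}$, $n\ge1$ and $\eta\sim\mathcal N(0,I_d)$. The posterior is
$$
\Pi_n(d\mathbf q)\propto \exp\Big(-\frac n2|Y-G(\mathbf q)|^2\Big)\pi(\mathbf q)\,d\mathbf q .
$$

**Assumption 2.1.** The prior density is $\pi(\mathbf q)=\prod_i\pi_i(q_i)$. Each $\pi_i$ is a probability density on $[q_{\min},q_{\max}]$, and $\log\pi_i$ is Lipschitz there with a constant $\Lambda$ independent of $i$ and $N$.

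**Assumption 2.2.** The functions $f,g$ belong to $C^2(\overline\Omega)$. The function $g$ does not vanish at the corners, and its tangential derivative is nonzero at each of its zeros on $\partial\Omega$.

Let $u_q$ solve (1.1), and define two open subsets of $C^2(\overline\Omega)$:
$$
\mathcal A=\{q:\ q_{\min}<q<q_{\max}\text{ on }\overline\Omega\},\qquad \mathcal S=\{q\in\mathcal A:\ u_q\text{ takes both signs}\}.
$$

**Remark 2.3.** Assumption 2.1 is equivalent to Assumptions 4.3 of [16]. Assumption 2.2 replaces positivity, and allows $g$ to have no zeros. If $g$ has a zero on $\partial\Omega$, as $g(x)=2x_1-1$ does, then $\mathcal S=\mathcal A$.

Subtracting the equations for $\mathbf q$ and $\mathbf q'$ gives
$$
M_{\mathbf q}\big(G(\mathbf q)-G(\mathbf q')\big)=-(\mathbf q-\mathbf q')\circ G(\mathbf q'),\qquad \nabla G(\mathbf q)=-M_{\mathbf q}^{-1}\operatorname{diag}(G(\mathbf q)). \tag{2.1}
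$$
Put $\mathbf u=(u_i)=G(\mathbf q_0)$ and $M=M_{\mathbf q_0}$. If no $u_i$ vanishes, the normal approximation of [16] is
$$
\nu_n=\mathcal N\big(\mathbf q_0+\varepsilon\nabla G(\mathbf q_0)^{-1}\eta,\ \varepsilon^2\Sigma\big),\qquad \Sigma=\big(\nabla G(\mathbf q_0)^T\nabla G(\mathbf q_0)\big)^{-1}.
$$
Its $i$th coordinate has standard deviation $s_i=\varepsilon|Me_i|/|u_i|$, so
$$
\frac{4\varepsilon N^2}{|u_i|}\le s_i\le\frac{C\varepsilon N^2}{|u_i|}. \tag{2.2}
$$
With expectation taken over the noise, set
$$
\tau^2=\frac{\operatorname{tr}\Sigma}{n}=\sum_is_i^2,\qquad D_N=\mathbb E\,d_{TV}(\Pi_n,\nu_n).
$$
If some $u_i$ vanishes, we put $\tau=\infty$ and $D_N=1$. None of our negative results relies on this convention. We say that the BvM theorem holds if $D_N\to0$.

**Theorem 2.4.** *Let Assumption 2.1 hold and let $\kappa>0$. For every $N$, $n$, $b\in\mathbb R^d$ and $\mathbf q_0\in[q_{\min}+\kappa,q_{\max}-\kappa]^d$,*
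$$
D_N\le C\sqrt{\operatorname{tr}\Sigma/n},
$$
*where $C$ depends only on $q_{\max}$, $\kappa$ and $\Lambda$.*

Now let $\mathbf q_0$ be the restriction to $\Omega_N$ of a fixed function $q_0\in\mathcal A$, and let $\kappa$ be the distance from the range of $q_0$ to $\{q_{\min},q_{\max}\}$. Let $\mathbb M$ be an infinite set of values of $N$, and prescribe a number $n=n_N$ for each $N\in\mathbb M$. No monotonicity is assumed. Let $\mu$ be a Gaussian measure on $C^2(\overline\Omega)$ that is nondegenerate, meaning that it has full support. It is unrelated to the prior and serves only to measure sets of truths.

A formal count suggests the answer. By (2.2), $\nu_n$ spills out of $\mathcal F$ when some $|u_i|$ is below $\varepsilon N^2$. If $u_{q_0}$ changes sign, the expected number of such points should be of order $d\cdot\varepsilon N^2\asymp d^2/\sqrt n$. Our main result shows that the sum of these numbers decides the question.

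**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold. For $\mu$-almost every $q_0\in\mathcal S$ the following is true.*

*(i) If $\sum_{N\in\mathbb M}d^2/\sqrt{n}<\infty$, then $D_N\to0$ along $\mathbb M$. Moreover, $\mathbb E\,\Pi_n(|\mathbf q-\mathbf q_0|>r)\to0$ for every $r>0$.*

*(ii) If $\sum_{N\in\mathbb M}d^2/\sqrt{n}=\infty$, there is a subsequence of $\mathbb M$, depending on $q_0$, along which $\nu_n$ is defined and $\sup_\eta\nu_n(\mathcal F)\to0$. In particular $D_N\to1$ along it. Along the same subsequence, with probability tending to one,*
$$
\inf_{\nu\ \mathrm{normal}}d_{TV}(\Pi_n,\nu)\ge c\qquad\text{and}\qquad \Pi_n\big(|\mathbf q-\mathbf q_0|_\infty>\kappa/8\big)\ge c, \tag{2.3}
$$
*where $c>0$ depends only on $q_{\max}$ and $\Lambda$.*

**Corollary 2.6.** *Let Assumptions 2.1 and 2.2 hold, and suppose $\mathcal S\ne\emptyset$.*

*(i) As a function of $q_0\in\mathcal S$, $D_N$ tends to zero in $\mu$-measure along $\mathbb M$ if and only if $n/d^4\to\infty$.*

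*(ii) For every choice of $(n_N)_{N\in\mathbb M}$, the set of $q_0$ with $\limsup_{N\in\mathbb M} D_N=1$ is residual in $\mathcal S$.*

**Remark 2.7.** In Lu's setting $\min_i|u_i|\ge c$. By Lemma 4.1, the same holds for large $N$ whenever $u_{q_0}$ has no zero in $\overline\Omega$. Theorem 2.4 then gives $D_N\le Cd^{3/2}/\sqrt n$.

For almost every $q_0\in\mathcal S$ and every $a>0$, Theorem 2.4 and Lemma 4.4 give
$$
D_N=o\big(n^{-1/2}d^{5/2}\log^{1+a}d\big).
$$
This is still smaller than the bound stated in [16] for positive data.

**Remark 2.8.** Lu measures ill-posedness by a bound $\sigma(d)$ on $\|\nabla G^{-1}\|$ over $\mathcal F$. If $\mathcal S\ne\emptyset$, no finite bound exists for large $N$; see the proof of Corollary 2.6(ii). At almost every truth in $\mathcal S$, Lemmas 4.4 and 4.5 show that $\|\nabla G(\mathbf q_0)^{-1}\|$ is $o(d^{5/2}\log^{1+a}d)$ and exceeds $d^{5/2}\log d$ infinitely often. Inserting this local value into the condition $\sigma^2d^{3/2}/\sqrt n\to0$, proposed in [16, Remark 2.8], would require $n\gg d^{13}$ on those meshes.

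**Remark 2.9.** The statement $\nu_n(\mathcal F)\to0$ rules out the BvM theorem for every prior supported on $\mathcal F$. The conclusions (2.3) are proved only under Assumption 2.1. All our results concern the whole vector $\mathbf q$, and make no claim about smooth functionals or weaker topologies.

## 3. The Posterior on a Fixed Mesh

### 3.1. Lemmas

We begin with bounds that hold on all of $\mathcal F$, whatever the signs of $G$.

**Lemma 3.1.** *For $\mathbf q,\mathbf q'\in[0,\infty)^d$ we have $M_{\mathbf q}\ge I$ as a quadratic form, and*
$$
0<(M_{\mathbf q}^{-1})_{ij}\le (L^{-1})_{ij},\qquad |M_{\mathbf q}^{-1}e_i|\le h,\qquad |\log\det M_{\mathbf q}-\log\det M_{\mathbf q'}|\le|\mathbf q-\mathbf q'|.
$$

*Proof.* The orthonormal eigenvectors of $L$ are $2h\sin(k\pi x_1)\sin(l\pi x_2)$, $1\le k,l<N$. The eigenvalues are
$$
4N^2\big(\sin^2(k\pi h/2)+\sin^2(l\pi h/2)\big)\ge4(k^2+l^2).
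$$
Hence $L\ge I$ and $|L^{-1}e_i|^2\le\frac{h^2}4\sum_{k,l\ge1}(k^2+l^2)^{-2}\le h^2$.

Expand $M_{\mathbf q}^{-1}$ in the Neumann series around the diagonal of $M_{\mathbf q}$. Its terms are entrywise nonnegative and decrease with $\mathbf q$. Since the grid is connected, every entry of the sum is positive. This gives the first two bounds. Finally, the gradient of $\log\det M_{\mathbf q}$ is the diagonal of $M_{\mathbf q}^{-1}$, whose norm is at most $h\sqrt d\le1$. ∎

In the next two lemmas we work under the hypotheses of Theorem 2.4, and assume that $\tau$ is below a small constant. Let
$$
T=\varepsilon\nabla G(\mathbf q_0)^{-1}=-\varepsilon\operatorname{diag}(\mathbf u)^{-1}M .
$$
Its Hilbert–Schmidt norm is $\tau$. We describe $\mathbf q$ by the variables $p,v,z$ defined by
$$
p=\mathbf q-\mathbf q_0=Tv,\qquad G(\mathbf q)=\mathbf u+\varepsilon z .
$$
In the variable $v$, the measure $\nu_n$ is $\mathcal N(\eta,I_d)$. For $\mathbf q\in\mathcal F$, using (2.1) in both orders gives
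$$
z=v-M_{\mathbf q}^{-1}(p\circ v),\qquad p_i\,(1+\varepsilon z_i/u_i)=(Tz)_i. \tag{3.1}
$$

Extend $\log\pi_i$ to a $\Lambda$-Lipschitz function $\lambda_i$ on $\mathbb R$, and put
$$
W(v)=\sum_i\lambda_i\big(q_{0,i}+(Tv)_i\big),\qquad m=\int W\gamma_2 .
$$
By Cauchy–Schwarz and (2.2),
$$
|Tv|_1\le\varepsilon\Big(\sum_iu_i^{-2}\Big)^{1/2}|Mv|\le C\tau|v|.
$$
So $W$ is $C\tau$-Lipschitz. The posterior density of $v$ is proportional to
$$
Z(v)=\gamma_1(z-\eta)\,e^{W(v)-m}\,\mathbf 1\{\mathbf q\in\mathcal F\}.
$$
We first show that $Z$ is rarely much smaller than the normal density.

**Lemma 3.2.** $\displaystyle\mathbb E\int\big(\gamma_1(v-\eta)-Z(v)\big)_+\,dv\le C\tau.$

*Proof.* Let $v=\eta+\xi$, with $\xi\sim\mathcal N(0,I_d)$ independent of $\eta$. Then $v\sim\mathcal N(0,2I_d)$ and $p_i\sim\mathcal N(0,2s_i^2)$. On the event $\mathbf q\in\mathcal F$, put $R=M_{\mathbf q}^{-1}(p\circ v)$. By (3.1),
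$$
\log\frac{Z(v)}{\gamma_1(\xi)}=\langle\xi,R\rangle-\tfrac12|R|^2+W(v)-m .
$$
Since $(1-e^t)_+\le|t|$, the quantity in the lemma is at most
$$
\mathbb P(\mathbf q\notin\mathcal F)+\mathbb E|W(v)-m|+\mathbb E\big[(|R|^2+|\langle\xi,R\rangle|)\mathbf 1\{\mathbf q\in\mathcal F\}\big].
$$
The first term is at most $\mathbb E|p|^2/\kappa^2=2\tau^2/\kappa^2$. The second is at most $C\tau$ by Gaussian concentration. Lemma 3.1 gives $|R|\le h|p||v|$, and $h^2\,\mathbb E|p|^2|v|^2\le Ch^2d\tau^2\le C\tau^2$.

For the remaining term, let $\zeta=L^{-1}\xi$. Then $M_{\mathbf q}^{-1}\xi=\zeta-M_{\mathbf q}^{-1}(\mathbf q\circ\zeta)$. Hence, for all $\mathbf q\in\mathcal F$,
$$
|(M_{\mathbf q}^{-1}\xi)_i|\le\beta_i:=|\zeta_i|+q_{\max}h|\zeta|.
$$
Lemma 3.1 gives $\mathbb E\zeta_i^2\le h^2$ and $\mathbb E|\zeta|^2\le1$, so $\|\beta_i\|_{L^2}\le Ch$. Therefore
$$
\mathbb E\big[|\langle\xi,R\rangle|\mathbf 1\{\mathbf q\in\mathcal F\}\big]\le\sum_i\|\beta_i\|_{L^2}\|p_i\|_{L^4}\|v_i\|_{L^4}\le Ch\sum_is_i\le C\tau. \qquad∎
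$$

The next lemma bounds the total mass of $Z$. It takes the place of the stability assumption in [16].

**Lemma 3.3.** $\displaystyle\mathbb E\int Z(v)\,dv\le1+C\tau.$

*Proof.* Since $\mathbb E\gamma_1(z-\eta)=\gamma_2(z)$,
$$
\mathbb E\int Z(v)\,dv=\int_{\mathcal F}\gamma_2(z)\,\pi(\mathbf q)e^{-m}\,\frac{\prod_i|u_i|}{\varepsilon^d\det M}\,d\mathbf q. \tag{3.2}
$$
Put $a_i=\varepsilon z_i/u_i$. For $J\subset\Omega_N$, let $\mathcal F_J$ be the set of $\mathbf q\in\mathcal F$ for which $\{i:|a_i|>1/2\}=J$.

On $\mathcal F_J$ we use the coordinates $(\mathbf q_J,z_{J^c})$. These determine $\mathbf q$. Indeed, they give the entries of $y=G(\mathbf q)$ outside $J$, and the rows $J$ of $M_{\mathbf q}y=b$ then determine $y_J$. For $i\notin J$ we have $y_i\ne0$ and $q_i=(b-Ly)_i/y_i$.

By (2.1) and Jacobi's identity for complementary minors, the absolute Jacobian of these coordinates is
$$
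\det\big((M_{\mathbf q}^{-1})_{J^cJ^c}\big)\prod_{i\notin J}\frac{|y_i|}\varepsilon=\frac{\det\big((M_{\mathbf q})_{JJ}\big)}{\det M_{\mathbf q}}\prod_{i\notin J}\frac{|u_i|(1+a_i)}\varepsilon .
$$
Lemma 3.1 gives $\det((M_{\mathbf q})_{JJ})\ge1$ and $\det M_{\mathbf q}/\det M\le e^{|p|}$. So the contribution of $\mathcal F_J$ to (3.2) is at most
$$
\int\gamma_2(z)\,\pi(\mathbf q)e^{-m+|p|}\prod_{i\notin J}\frac1{1+a_i}\prod_{i\in J}\frac{|u_i|}\varepsilon\ d\mathbf q_J\,dz_{J^c}, \tag{3.3}
$$
where the integral is over the image of $\mathcal F_J$.

*The case $J\ne\emptyset$.* We have $|m-\log\pi(\mathbf q_0)|=|m-W(0)|\le C\tau\sqrt d$. Hence $\pi(\mathbf q)e^{-m+|p|}\le e^{Cd}$ on $\mathcal F$. For $i\in J$ we have $|z_i|>|u_i|/(2\varepsilon)$, and $|u_i|/\varepsilon\ge4d/\tau$ by (2.2). Thus
$$
\frac{|u_i|}\varepsilon e^{-z_i^2/4}\le3e^{-u_i^2/(32\varepsilon^2)}\le3e^{-d^2/(2\tau^2)}.
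$$
Integrating and summing over the nonempty sets $J$ gives at most $\exp(Cd-d^2/(2\tau^2))$. For small $\tau$ this is at most $C\tau$.

*The case $J=\emptyset$.* Now (3.1) gives $|p|\le2|Tz|$ and $|p-Tz|_1\le2|Tz||a|_1$. Hence
$$
\log\pi(\mathbf q)\le W(z)+2\Lambda|Tz||a|_1,\qquad \prod_i(1+a_i)^{-1}\le e^{2|a|_1}.
$$
So (3.3) is at most
$$
\int_{\mathbb R^d} e^{C(X+X^2)}\gamma_2(z)\,dz,\qquad X(z)=|W(z)-m|+|Tz|+|a|_1 .
$$
By (2.2), $|a|_1\le\tau|z|/d$. Thus $X$ is $C\tau$-Lipschitz and has mean at most $C\tau$ under $\gamma_2$. By Gaussian concentration, $X$ exceeds $C\tau(1+t)$ with probability at most $e^{-t^2/2}$. For small $\tau$, the integral is therefore at most $1+C\tau$. ∎

The last lemma goes in the opposite direction, and does not assume that $\tau$ is small. It shows that one small entry of $\mathbf u$ makes the posterior feel the boundary of $\mathcal F$.

**Lemma 3.4.** *Let Assumption 2.1 hold, and fix $\kappa,C_0>0$. Suppose that $\mathbf q_0\in[q_{\min}+\kappa,q_{\max}-\kappa]^d$ and*
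$$
|\mathbf u|_\infty\le C_0,\qquad n\le d^6,\qquad 0<\min_i|u_i|\le\varepsilon N^2 .
$$
*Then, for all large $N$, (2.3) holds on the event $|\eta|^2\le2d$.*

*Proof.* Fix $i$ with $|u_i|\le\varepsilon N^2$. Let $V$ consist of $i$ and its neighbours in $\Omega_N$.

By (2.1), $|G(\mathbf q)-\mathbf u|\le C_0|\mathbf q-\mathbf q_0|$. So $n|Y-G(\mathbf q)|^2\le Cd$ on the cube $|\mathbf q-\mathbf q_0|_\infty\le\kappa\varepsilon$, whose prior mass is at least $(c\varepsilon)^d$. It follows that
$$
\Pi_n\big(|Y-G(\mathbf q)|>\varepsilon N^2\big)\le\exp(Cd\log d-N^4/2).
$$
For large $N$, the set $E=\{|G_i(\mathbf q)|\le3\varepsilon N^2\}$ thus has posterior mass at least $1/2$.

Each $G_j$ is a nonzero rational function, so we may discard the null set on which some $G_j$ vanishes. On the rest, $y=G(\mathbf q)$ is a coordinate system. In it, the posterior density is proportional to
$$
e^{-n|Y-y|^2/2}\cdot\frac{\pi(\mathbf q)\det M_{\mathbf q}}{\prod_j|y_j|},\qquad q_j=\frac{(b-Ly)_j}{y_j}. \tag{3.4}
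$$

Fix all $y_j$ with $j\ne i$, and vary $y_i$. Only the $q_j$ with $j\in V$ change. The product $(q_i+4N^2)y_i$ is constant, and the other $q_j$ are affine in $y_i$. Hence the values of $y_i\ne0$ for which $\mathbf q\in\mathcal F$, if there are any, form a compact interval $I$ with the following properties.

- The ratio of any two points of $I$ is positive and at most $1+q_{\max}h^2/4$. So $I$ has length at most $C\varepsilon$ if it contains a point of $E$.
- The second factor in (3.4) varies by a bounded ratio on $I$, by Assumption 2.1 and Lemma 3.1.
- At each endpoint of $I$, some $q_j$ with $j\in V$ equals $q_{\min}$ or $q_{\max}$.
- For $j\in V$ and large $N$, the derivative $dq_j/dy_i$ has constant sign and varies by a ratio of at most 2.

Let $\Phi$ move $y_i$ halfway to the endpoint of $I$ nearer to $Y_i$, choosing the left endpoint in a tie. We regard $\Phi$ as an injective map of $\mathbf q$. If $Y_i\notin I$, the likelihood does not decrease. If $Y_i\in I$ and $\mathbf q\in E$, it decreases by at most a bounded factor. By Fubini's theorem, there is $c_0\in(0,1]$, depending only on $q_{\max}$ and $\Lambda$, such that
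$$
\Pi_n(\Phi(A))\ge c_0\,\Pi_n(A)\qquad\text{for all measurable }A\subset E. \tag{3.5}
$$
By the last two properties, for each $\mathbf q$ there is $j\in V$ with
$$
\operatorname{dist}(q_j,\{q_{\min},q_{\max}\})\le3|\Phi(\mathbf q)_j-q_j|. \tag{3.6}
$$

Suppose that a set $B=\{|q_j-m_j|\le r_j\text{ for all }j\in V\}$ satisfies $\Pi_n(B^c)\le c_0/8$. By (3.5), $E\cap B\cap\Phi^{-1}(B)$ has mass at least $1/2-1/8-1/8>0$. Applying (3.6) to one of its points gives
$$
\operatorname{dist}(m_j,\{q_{\min},q_{\max}\})\le7r_j\qquad\text{for some }j\in V. \tag{3.7}
$$
This is impossible for $m_j=q_{0,j}$ and $r_j=\kappa/8$, which proves the second part of (2.3).

Finally, let $\nu$ be normal, with coordinate means $m_j$ and standard deviations $t_j$. If some $t_j=0$, then $d_{TV}(\Pi_n,\nu)=1$. Otherwise take $r_j=Kt_j$, with $K=K(c_0)$ so large that $\nu(B^c)\le c_0/16$. Either $d_{TV}(\Pi_n,\nu)>c_0/16$, or (3.7) holds. In the latter case
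$$
d_{TV}(\Pi_n,\nu)\ge\nu(\mathcal F^c)\ge\mathbb P\big(\mathcal N(0,1)>7K\big). \qquad∎
$$

### 3.2. Proof of Theorem 2.4

Since $D_N\le1$, we may assume that $\tau$ is small. Write $\gamma=\gamma_1(\cdot-\eta)$. Normalising $Z$ changes it in $L^1$ by $|\int Z-1|\le\int|Z-\gamma|$. Therefore
$$
d_{TV}(\Pi_n,\nu_n)\le\int|Z-\gamma|=\int Z-1+2\int(\gamma-Z)_+ .
$$
Take expectations and apply Lemmas 3.2 and 3.3. ∎

## 4. Proof of the Main Result

Assumption 2.2 holds throughout this section. Let $\mathcal H$ be the Cameron–Martin space of $\mu$. It is dense in $C^2(\overline\Omega)$, and translations by its elements preserve $\mu$-null sets [4]. With Fubini's theorem, this gives the following criterion.

**(N)** *Let $\varphi_1,\dots,\varphi_k\in\mathcal H$. A Borel set $\mathcal E$ is $\mu$-null if, for every $\bar q$, the set $\{\theta\in\mathbb R^k:\bar q+\sum_j\theta_j\varphi_j\in\mathcal E\}$ is Lebesgue-null.*

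Since $C^2(\overline\Omega)$ is separable, we may apply (N) locally, with directions that vary from one ball to another.

### 4.1. Forward Model

We use standard elliptic theory, for which see [7]. Let $\mathcal R_q$ be the inverse of $-\Delta+q$ with zero boundary values. By odd reflection to a torus and the Calderón–Zygmund inequality, $\mathcal R_0$ maps $L^8(\Omega)$ boundedly into $W^{2,8}(\Omega)\subset C^{1,3/4}(\overline\Omega)$. The maximum principle gives $|\mathcal R_qF|\le\mathcal R_0|F|$, so the same bound holds for $\mathcal R_q$, uniformly in $q\in\mathcal A$.

The operator $\mathcal R_q$ depends smoothly on $q$. Hence so does $u_q=g+\mathcal R_q(f+\Delta g-qg)$, as an element of $C^{1,3/4}(\overline\Omega)$. By interior Schauder estimates, the dependence is also smooth in $C^2$ on compact subsets of $\Omega$. The derivative of $u_q$ in the direction $\varphi$ is
$$
w_{q,\varphi}=-\mathcal R_q(\varphi u_q).
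$$
Let $u^N_q=G(q|_{\Omega_N})$, and let $w^N_{q,\varphi}$ be its derivative in the direction $\varphi$. Put $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. We need the scheme to converge uniformly at some order greater than $3/2$.

**Lemma 4.1.** *Uniformly for $q\in\mathcal A$ and $\varphi$ in bounded subsets of $C^2(\overline\Omega)$,*
$$
\max_{\Omega_N}\big(|u^N_q-u_q|+|w^N_{q,\varphi}-w_{q,\varphi}|\big)\le CN^{-5/3}.
$$

*Proof.* Let $v$ be $u_q$ or $w_{q,\varphi}$. Then $\Delta v$ is $qu_q-f$ or $qw_{q,\varphi}+\varphi u_q$. So both $v$ and $\Delta v$ are bounded in $C^{1,3/4}(\overline\Omega)$.

Fix $x\in\Omega_N$ and write $\delta=\delta(x)$. On the disc $B(x,\delta)$, the function $v$ differs from its affine Taylor polynomial at $x$ by at most $C\delta^{7/4}$. The rescaled interior Schauder estimate, applied to this difference, bounds the Hölder seminorm of the third derivatives:
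$$
[\nabla^3v]_{3/4;\,B(x,\delta/2)}\le C\delta^{-15/4}\big(\delta^{7/4}+\delta^2\big)\le C\delta^{-2}.
$$
If $\delta\ge2h$, Taylor's formula shows that the five-point Laplacian $\Delta_h$ satisfies
$$
|\Delta_hv-\Delta v|(x)\le Ch^{7/4}\delta(x)^{-2}. \tag{4.1}
$$
If $\delta=h$, then (4.1) follows directly from the $C^{1,3/4}$ bound.

Let $\beta(x)$ be the sum of $\log(1+s/h)$ over the four values $s=x_1,1-x_1,x_2,1-x_2$. It is nonnegative on $\overline\Omega$. At $s=jh$ with $j\ge1$, the negative second difference quotient of $\log(1+s/h)$ is
$$
-h^{-2}\log\big(1-(j+1)^{-2}\big)\ge\frac1{4s^2}.
$$
Thus $L\beta\ge\delta^{-2}/4$ on $\Omega_N$. Lemma 3.1 gives $0\le M_{\mathbf q}^{-1}(\delta^{-2})\le4\beta\le C\log N$, where $\mathbf q=q|_{\Omega_N}$.

The errors satisfy
$$
M_{\mathbf q}(u^N_q-u_q)=(\Delta_h-\Delta)u_q,\qquad M_{\mathbf q}(w^N_{q,\varphi}-w_{q,\varphi})=(\Delta_h-\Delta)w_{q,\varphi}-\varphi\,(u_q^N-u_q).
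$$
By (4.1), both are at most $Ch^{7/4}\log^2N\le Ch^{5/3}$. ∎

The next lemma gives one direction that moves the whole nodal set. Put $\omega=\delta+|g|$. By Assumption 2.2, $g$ has finitely many zeros on $\partial\Omega$. Near each of them, $\omega$ is at least a constant times the distance to that zero, and elsewhere it is bounded below. Also $\omega\ge h$ on $\Omega_N$. Consequently
$$
\sum_{x\in\Omega_N}\frac1{\omega(x)}\le CN^2. \tag{4.2}
$$

**Lemma 4.2.** *There is a partition $\Omega=\Omega'\cup\Omega''$ with the following property. For each $q^*\in\mathcal A$ there are $\varphi\in\mathcal H$, $c>0$ and an open ball $\mathcal O\subset\mathcal A$ around $q^*$ such that, for all $q\in\mathcal O$,*
$$
|u_q|\ge c\,\omega\ \text{ on }\Omega',\qquad w_{q,\varphi}\ge c\,\omega\ \text{ on }\Omega''.
$$

*Proof.* The uniform $C^1$ bound gives $|u_q-g|\le C_1\delta$ for all $q\in\mathcal A$. Let $\Omega'=\{|g|\ge2C_1\delta\}$. On this set, $|u_q|\ge|g|/2\ge c\omega$.

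On the complement $\Omega''$ we have $\omega\le C\delta$, and the closure of $\Omega''$ contains no corner. Let $w^*=\mathcal R_{q^*}(u_{q^*}^2)$. The strong maximum principle and Hopf's lemma give $w^*\ge c\delta$ on $\Omega''$.

Choose $\varphi\in\mathcal H$ uniformly close to $-u_{q^*}$, and then choose $\mathcal O$ small. This makes $w_{q,\varphi}-w^*$ as small as we wish in $C^1(\overline\Omega)$. Since it vanishes on $\partial\Omega$, its absolute value is then at most $c\delta/2$. ∎

For the divergence case we need a second direction, which tilts the nodal curve.

**Lemma 4.3.** *For $\mu$-almost every $q^*\in\mathcal S$ there are $\varphi_1,\varphi_2\in\mathcal H$, an open ball $\mathcal O\subset\mathcal S$ around $q^*$, an open disc $B\subset\Omega$ and $c_1>0$ with the following property. For $q\in\mathcal O$, write $w_k=w_{q,\varphi_k}$ and $\Psi_q=(u_q,\,w_2/w_1)$. Then on $B$,*
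$$
\tfrac34\le w_1\le\tfrac32,\qquad|w_2|\le\tfrac1{10},\qquad c_1|x-x'|\le|\Psi_q(x)-\Psi_q(x')|\le c_1^{-1}|x-x'|, \tag{4.3}
$$
*and $\Psi_q(B)\supset[-c_1,c_1]^2$.*

*Proof.* We first show that, for almost every $q\in\mathcal A$, the gradient of $u_q$ is nonzero at every zero of $u_q$ in $\Omega$. Consider a line $\bar q+t\varphi$ within a ball from Lemma 4.2. The function $(x,t)\mapsto u_{\bar q+t\varphi}(x)$ is $C^2$, and its $t$-derivative is positive at each of its zeros. Its zero set is therefore locally the graph of a $C^2$ function $t=t(x)$. A degenerate zero occurs only at a critical value of such a function. Sard's theorem and (N) prove the claim.

We may thus assume that $u_{q^*}(x_0)=0$ and $\nabla u_{q^*}(x_0)\ne0$ for some $x_0\in\Omega$. Take a disc $B_0\subset\Omega$ around $x_0$ on which $u_{q^*}\ne0$ almost everywhere. Let $e$ be a unit vector orthogonal to $\nabla u_{q^*}(x_0)$. Choose $\chi_1,\chi_2\in C_c^\infty(B_0)$ that equal $1$ and $\langle e,x-x_0\rangle$, respectively, near $x_0$.

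The map $(u_{q^*},\chi_2/\chi_1)$ vanishes at $x_0$ and has an invertible derivative there. By the quantitative inverse function theorem, there is a small disc $B$ on which all the conclusions hold whenever $(u_q,w_1,w_2)$ is close enough to $(u_{q^*},\chi_1,\chi_2)$ in $C^1$.

It remains to approximate $\chi_k$. The space $\mathcal H$ is dense in $L^8(\Omega)$, and $u_{q^*}\ne0$ almost everywhere on $B_0$. So the closure of $u_{q^*}\mathcal H$ in $L^8$ contains every bounded function supported in $B_0$. Choose $\varphi_k\in\mathcal H$ with $u_{q^*}\varphi_k$ close to $(\Delta-q^*)\chi_k$ in $L^8$. Then $w_{q^*,\varphi_k}$ is close to $\chi_k$ in $C^1$. Finally, take $\mathcal O$ small. ∎

### 4.2. Small Values of the Discrete Solution

Let $\psi_N>0$ be given for $N\in\mathbb M$. The next two lemmas form the zero-one law for the forward model.

**Lemma 4.4.** *If $\sum_{N\in\mathbb M}N^2\psi_N<\infty$, then for $\mu$-almost every $q\in\mathcal A$,*
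$$
\psi_N^2\sum_{x\in\Omega_N}u^N_q(x)^{-2}\to0\qquad\text{along }\mathbb M .
$$

*Proof.* Take $\varphi$ and $\mathcal O$ from Lemma 4.2, and a line $q_t=\bar q+t\varphi$. The set $I=\{t:q_t\in\mathcal O\}$ is a bounded interval. Since $\omega\ge h$ on $\Omega_N$, Lemma 4.1 transfers the bounds of Lemma 4.2 to $u^N$ and $w^N$ for large $N$.

For each $x\in\Omega_N$ we then have
$$
\int_I\min\Big\{1,\frac{\psi_N^2}{u^N_{q_t}(x)^2}\Big\}\,dt\le\frac{C\psi_N}{\omega(x)}.
$$
For $x\in\Omega'$, this follows from $\min\{1,s^2\}\le|s|$. For $x\in\Omega''$, use $u^N_{q_t}(x)$ as the variable of integration; its derivative in $t$ is at least $c\omega(x)$.

By (4.2), these integrals have a finite sum over $x$ and $N$. So for almost every $t$, the sum of the integrands over $x$ tends to zero as $N\to\infty$. Once this sum is below 1, the truncation has no effect. Now apply (N). ∎

**Lemma 4.5.** *Suppose that $\psi_N\le N^{-2}$ and $\sum_{N\in\mathbb M}N^2\psi_N=\infty$. Then for $\mu$-almost every $q\in\mathcal S$,*
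$$
\min_{x\in\Omega_N}|u_q^N(x)|\le\psi_N\qquad\text{for infinitely many }N\in\mathbb M. \tag{4.4}
$$

*Proof.* Fix the objects of Lemma 4.3 and a plane $q_\theta=\bar q+\theta_1\varphi_1+\theta_2\varphi_2$. Write $u_\theta$ and $u^N_\theta$ for the corresponding solutions. Let $Q\subset\{\theta:q_\theta\in\mathcal O\}$ be a closed square with sides parallel to the axes, centre $\theta^0$ and sufficiently small side length $r$.

We show that (4.4) holds on a subset of $Q$ of area at least $cr^2$, with $c$ independent of $Q$. The set where (4.4) fails then has no density point, so it is Lebesgue-null, and (N) completes the proof. We may discard finitely many $N$, depending on $Q$. Constants may depend on $r$ only when written $C_r$. Put
$$
S_K=\sum_{N\in\mathbb M,\ N\le K}N^2\psi_N .
$$

*Step 1: the first moment.* Let $\Psi=\Psi_{q_{\theta^0}}$, restricted to $B$, and let
$$
\Gamma=\Psi^{-1}\big((-r/10,r/10)\times(-c_1,c_1)\big).
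$$
This is an open set of area at least $cr$, with closure in $B$.

Call a point $(k,l)/N$ *primitive* if $\gcd(k,l,N)=1$. A rational point is primitive for only one $N$. By Möbius inversion, the number of primitive points of $\Omega_N$ in a fixed rectangle $A\subset\Omega$ is
$$
|A|N^2\prod_{p\mid N,\ p\text{ prime}}(1-p^{-2})+O(N\log N),
$$
and the product is at least $6/\pi^2$. Let $P_N$ be the set of primitive points of $\Omega_N$ in $\Gamma$. Filling half of $\Gamma$ with finitely many disjoint rectangles shows that $\#P_N\ge crN^2$ for large $N$.

For $x\in P_N$ define
$$
E_{N,x}=\{\theta\in Q:\ |u^N_\theta(x)|\le\psi_N\}.
$$
By Lemma 4.1 and (4.3), for large $N$ the function $U(\theta)=u^N_\theta(x)$ satisfies
$$
\tfrac12\le\partial_1U\le2,\qquad|\partial_2U|\le\tfrac18,\qquad|U(\theta^0)|\le r/8.
$$
For each fixed $\theta_2$, its range on $Q$ therefore contains $[-r/16,r/16]$. So $\theta\mapsto(U,\theta_2)$ maps $E_{N,x}$ bijectively onto a rectangle with sides $2\psi_N$ and $r$. Hence
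$$
r\psi_N\le|E_{N,x}|\le4r\psi_N,\qquad\sum_{N\le K}\sum_{x\in P_N}|E_{N,x}|\ge cr^2S_K. \tag{4.5}
$$

*Step 2: counting pairs.* For all $N,N'$ and $t>0$,
$$
\#\{(x,x')\in\Omega_N\times\Omega_{N'}:\ 0<|x-x'|\le t\}\le9(tNN')^2. \tag{4.6}
$$
To see this, let $k=\gcd(N,N')$. The difference $x-x'$ lies in $\frac k{NN'}\mathbb Z^2$. Two pairs with the same difference are translates by an element of $\frac1k\mathbb Z^2$, so each difference arises from at most $k^2$ pairs. Finally, a centred disc of any radius $R$ contains at most $9R^2$ nonzero integer points.

From now on, let $N\le N'$, $x\in P_N$, $x'\in P_{N'}$ and $\ell=|x-x'|$. We bound the sum of $|E_{N,x}\cap E_{N',x'}|$ over all such pairs with $N'\le K$.

*Step 3: close pairs.* If $\ell=0$, primitivity forces $N=N'$, and these terms sum to at most $CS_K$. By (4.5) and (4.6), the terms with $0<\ell\le N^{-5/3}/r$ sum to at most
$$
C_r\sum_{N\le N'\le K}N^{-4/3}N'^2\psi_{N'}\le C_rS_K. \tag{4.7}
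$$
This is where we use an order of convergence greater than $3/2$.

*Step 4: the other pairs cross transversally.* Suppose that $\ell>N^{-5/3}/r$ and that the two sets meet. At a common point, Lemma 4.1 and the bound on $\psi_N$ give
$$
|u_\theta(x)-u_\theta(x')|\le CN^{-5/3}\le Cr\ell .
$$
The $\theta$-gradient of $u_\theta(x)-u_\theta(x')$ is at most $C\ell$, because $w_1$ and $w_2$ are bounded in $C^1$. Hence
$$
|u_\theta(x)-u_\theta(x')|\le Cr\ell\qquad\text{for all }\theta\in Q. \tag{4.8}
$$
Since $r$ is small, (4.3) now forces the values of $w_2/w_1$ at $x$ and $x'$ to differ by at least $c\ell$, throughout $Q$.

Put $U'(\theta)=u_\theta^{N'}(x')$. Passing to the discrete solutions changes each of these two ratios by at most $CN^{-5/3}\le Cr\ell$. So
$$
\Big|\frac{\partial_2U'}{\partial_1U'}-\frac{\partial_2U}{\partial_1U}\Big|\ge c\ell\qquad\text{on }Q.
$$
Use the coordinates $(U,\theta_2)$ on $E_{N,x}$, which range over a rectangle. At fixed $U$, the derivative of $U'$ in $\theta_2$ is $\partial_1U'$ times the difference just displayed. The condition $|U'|\le\psi_{N'}$ thus confines $\theta_2$ to an interval of length at most $C\psi_{N'}/\ell$. We obtain
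$$
|E_{N,x}\cap E_{N',x'}|\le\frac{C\psi_N\psi_{N'}}\ell. \tag{4.9}
$$

*Step 5: summation.* For fixed large $N\le N'$, we claim that the pairs of Step 4 satisfy
$$
\sum\frac1\ell\le Cr^2N^2N'^2. \tag{4.10}
$$
For the pairs with $\ell\le r^2$, this follows from (4.6) by splitting into dyadic ranges of $\ell$.

For the pairs with $\ell>r^2$, use (4.8) at $\theta^0$. We may assume that $1/N$ is much smaller than $r^3$. Moving $x$ and $x'$ within their grid cells then changes $\ell$ by at most a factor of 2, and preserves (4.8) with a larger constant. So the sum is at most
$$
CN^2N'^2\iint\frac{dx\,dx'}{|x-x'|},
$$
where the integral is over $x,x'\in B$ with
$$
|u_{\theta^0}(x)|\le r,\qquad |u_{\theta^0}(x)-u_{\theta^0}(x')|\le Cr|x-x'|.
$$
Pass to the bi-Lipschitz coordinates $\Psi$, whose first component is $u_{\theta^0}$. The point $\Psi(x)$ ranges over a set of area at most $Cr$. The point $\Psi(x')$ ranges over a bounded double sector with vertex $\Psi(x)$ and angle at most $Cr$. In polar coordinates the inner integral is at most $Cr$, which proves (4.10).

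*Step 6: conclusion.* By (4.7), (4.9) and (4.10),
$$
\sum_{N,N'\le K}\ \sum_{x,x'}|E_{N,x}\cap E_{N',x'}|\le Cr^2S_K^2+C_rS_K .
$$
The Kochen–Stone lemma [14] states that if sets $E_j$ in a finite measure space satisfy $\sum_j|E_j|=\infty$, then
$$
|\limsup_jE_j|\ge\limsup_{K\to\infty}\frac{\big(\sum_{j\le K}|E_j|\big)^2}{\sum_{j,k\le K}|E_j\cap E_k|}.
$$
Since $S_K\to\infty$, this and (4.5) show that the points lying in infinitely many $E_{N,x}$ form a set of area at least $cr^2$. Each $P_N$ is finite, so these points satisfy (4.4). ∎

### 4.3. Proofs of Theorem 2.5 and Corollary 2.6

We first dispose of exact zeros. For large $N$ we have $b\ne0$, because $g$ does not vanish at the corners. If some $G_i$ vanished identically, then (2.1) and the positivity of the entries of $M_{\mathbf q}^{-1}$ would give $G\equiv0$, a contradiction. So each $G_i$ is a nonzero rational function.

The restriction map $C^2(\overline\Omega)\to\mathbb R^d$ is onto. It is therefore open, and it sends $\mu$ to a nondegenerate Gaussian measure. Hence, outside a set of truths that is both $\mu$-null and meagre, $\nu_n$ is defined for all large $N$.

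*Proof of Theorem 2.5.* (i) Apply Lemma 4.4 with $\psi_N=N^2/\sqrt n$. By (2.2), $\tau\to0$ for almost every truth, and Theorem 2.4 gives $D_N\to0$. Moreover,
$$
\mathbb E\,\Pi_n(|\mathbf q-\mathbf q_0|>r)\le D_N+2\tau^2/r^2\to0 .
$$

(ii) The terms with $n>d^6$ have a finite sum, since $\sum_N1/d<\infty$. Remove these $N$ from $\mathbb M$. For the remaining $N$, put
$$
a_N=\min\{1,N^4/\sqrt n\},\qquad\psi_N=\frac{N^{-2}a_N}{1+\sum_{N'\le N}a_{N'}} .
$$
Since $\sum a_N=\infty$, the Abel–Dini theorem gives $\sum N^2\psi_N=\infty$. Also $\psi_N\le N^{-2}$ and $\psi_N=o(\varepsilon N^2)$.

By Lemma 4.5, almost every $q_0\in\mathcal S$ has a subsequence along which
$$
0<\min_i|u_i|=o(\varepsilon N^2).
$$
Along it, $\max_is_i\to\infty$ by (2.2). Hence, uniformly in $\eta$,
$$
\nu_n(\mathcal F)\le\frac{q_{\max}-q_{\min}}{\sqrt{2\pi}\,\max_is_i}\to0. \tag{4.11}
$$
Lemma 4.1 bounds $|\mathbf u|_\infty$, and $\mathbb P(|\eta|^2\le2d)\to1$. So Lemma 3.4 gives (2.3). ∎

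*Proof of Corollary 2.6.* (i) Suppose that $n/d^4\to\infty$. Every subsequence of $\mathbb M$ then has a further subsequence on which $\sum d^2/\sqrt n$ converges. On it, $D_N\to0$ almost everywhere by Theorem 2.5(i). This gives convergence in measure.

Conversely, suppose that $d^2/\sqrt n\ge c$ on a subsequence. Convergence in measure would give almost everywhere convergence on a further subsequence. Since $\mathcal S$ is open and nonempty, $\mu(\mathcal S)>0$, and this contradicts Theorem 2.5(ii).

(ii) Let $q^*\in\mathcal S$, let $x_0\in\Omega$ be a zero of $u_{q^*}$, and take $\varphi$ from Lemma 4.2. Then $x_0\in\Omega''$. For every small $t>0$, the two numbers $u_{q^*\pm t\varphi}(x_0)$ therefore have opposite signs. By Lemma 4.1, for all large $N$ the same is true of the discrete solutions at a grid point nearest to $x_0$. So the discrete solution vanishes at that point for some potential on the segment between $q^*-t\varphi$ and $q^*+t\varphi$. By (2.1), $\nabla G$ is singular there.

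It follows that, for every $K$, the open set
$$
\bigcup_{N\in\mathbb M,\ N\ge K}\Big\{q\in\mathcal S:\ \min_{\Omega_N}|u^N_q|<N/\sqrt{n_N}\Big\}
$$
is dense in $\mathcal S$. Intersect these sets over $K$, and remove the meagre set found at the start of this subsection. The result is residual. For each truth in it, $\nu_n$ is defined and $\max_is_i\ge4N$ for infinitely many $N\in\mathbb M$. By (4.11), $D_N\to1$ along these $N$. ∎
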